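\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{ALG}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\riid}{\rho_{\mathrm{iid}}}
\newcommand{\RSiC}{\textit{RSiC}\xspace}
\newcommand{\AF}{\textit{AnyFit}\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\LF}{\textit{LastFit}\xspace}
\newcommand{\MTF}{\textit{MTF}\xspace}
\newcommand{\Greedy}{\textit{Greedy}\xspace}

\title{Renting Servers for I.I.D.\ Multi-Parameter Jobs\\ under Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

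\begin{document}
\maketitle

\begin{abstract}
We consider the $d$-dimensional Renting Servers in the Cloud problem (\RSiC) on random inputs. At each time step a Poisson number of jobs arrives. The jobs are independent draws from one distribution, with integer durations between $1$ and $\mu$. We compare the expected cost of an algorithm with the expected optimum over a long horizon, for the worst arrival rate and distribution. Li, Masoori, Narayanan and Pankratov proved that all monotone \AF algorithms have competitive ratio $\Theta(d\mu)$, and observed much smaller ratios on random inputs. We show how far the bound can be improved on such inputs.

The factor $d$ cannot be improved. Every online algorithm has ratio at least $\frac12\lfloor d/2\rfloor$, even if it is randomized, clairvoyant, and told the rate and the distribution. With that knowledge, ratio $O(d)$ is achievable. The lower bound also holds for vector bin packing in random order.

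The dependence on $\mu$ splits the monotone family. \Greedy and \FF have ratio $\Theta(d+\log\mu/\log\log\mu)$, and no online \AF algorithm does better by more than a constant factor. In contrast, Move-to-Front still has ratio $\Theta(d\mu)$, and so does \LF when $d\ge2$.
\end{abstract}

\section{Introduction}

In online bin packing, items arrive one at a time and must be placed into as few unit bins as possible. In cloud computing the items are jobs that eventually leave, the bins are servers, and a server is paid for as long as it holds a job. Minimizing the total payment is the \emph{Renting Servers in the Cloud} problem (\RSiC), also called MinUsageTime dynamic bin packing~\cite{LTC,KL}. When jobs need several resources, their sizes are vectors in $[0,1]^d$~\cite{MAMR}. An algorithm is \emph{clairvoyant} if it learns the duration of a job on arrival. Bounds are stated in terms of $d$ and of the ratio $\mu$ of the longest to the shortest duration.

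An \AF algorithm rents a new server only for a job that fits in no active server. Li, Masoori, Narayanan and Pankratov~\cite{LMNP} identified the family of \emph{monotone} \AF algorithms. It contains \FF, \LF, Move-to-Front (\MTF), and their clairvoyant algorithm \Greedy. They showed that every member has competitive ratio $\Theta(d\mu)$. They also ran experiments in which jobs have uniformly random integer arrival times, sizes and durations. There, all ratios were below $2$, \Greedy was usually the best algorithm, and \MTF and \LF were usually the best non-clairvoyant ones. They attribute the gap between theory and experiment to the care with which bad inputs must be tailored to an algorithm.

This suggests asking how much of the bound $\Theta(d\mu)$ survives when no sequence can be tailored. We keep the format of the experiments, with the fixed number of jobs replaced by a Poisson number. The adversary chooses only the arrival rate and the distribution of a single job. We call the resulting worst ratio of expected costs the \emph{i.i.d.\ ratio}.

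\subsection*{Our contributions}

All results concern the i.i.d.\ ratio, which is defined formally in Section~\ref{sec:prelim}.

\begin{itemize}
\item Every online algorithm has ratio at least $\frac12\lfloor d/2\rfloor$ (Theorem~\ref{thm:lines}). This holds for randomized clairvoyant algorithms that know the rate and the distribution. The durations can be independent of the sizes and follow any prescribed law, such as the uniform law of the experiments. The proof represents the axis-parallel lines of a $k$-dimensional grid by jobs in $2k$ dimensions. It gives the same bound for vector bin packing in random order (Corollary~\ref{cor:vbp}). A non-clairvoyant algorithm that knows the rate and the distribution achieves $6d+10$ for every $\mu$ (Theorem~\ref{thm:reserve}).

\item Every online \AF algorithm has ratio $\Omega(d+\log\mu/\log\log\mu)$ (Theorem~\ref{thm:anyfit}). \Greedy and \FF match this bound without knowing the distribution (Theorem~\ref{thm:greedy}). So \Greedy is optimal among \AF algorithms up to a constant factor, but for fixed $d$ the whole class is an unbounded factor away from the best informed online algorithm.

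\item \MTF has ratio $\Theta(d\mu)$ for all $d$, and \LF has ratio $\Theta(d\mu)$ for all $d\ge2$ (Corollary~\ref{cor:mtf}). Hence, for the monotone family as a whole, the upper bound of~\cite{LMNP} is tight up to a constant factor even on random inputs. These examples use durations that are correlated with the sizes.
\end{itemize}

The hard distributions may depend on the arrival rate, and most of them use very high rates and very small sizes. They show what independence and stationarity alone can guarantee, and are not meant as models of real workloads.

\subsection*{Organization}

Section~\ref{sec:previous} reviews earlier results and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lines} treats arbitrary online algorithms, Section~\ref{sec:anyfit} treats \AF algorithms, and Section~\ref{sec:mtf} treats \LF and \MTF. Section~\ref{sec:conclusion} lists open problems.

\section{Previous Work}\label{sec:previous}

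For online vector bin packing, \FF is asymptotically $(d+0.7)$-competitive~\cite{GGJY}. Azar et al.~\cite{ACKS} obtained an almost linear lower bound from online graph coloring. Asymptotic lower bounds of $\Omega(d/\log^3d)$ and $\Omega(d/\log^2d)$ appear in~\cite{BC} and~\cite{BEL}. All of these constructions control the order of arrival.

Random inputs make one-dimensional bin packing much easier. The asymptotic ratio $1+\varepsilon$ is achievable for i.i.d.\ items~\cite{ADKS}, and ratio $1$ is achievable in random order~\cite{Prophet}. For i.i.d.\ vectors with independent coordinates, Ayyadevara et al.~\cite{ADKS} obtain $d(1+\varepsilon)$.

The construction closest to that of Section~\ref{sec:lines} is the $\Omega(d)$ lower bound of Naori and Raz~\cite{NR} for vector \emph{knapsack} in random order. Their items form disjoint groups, and only items of the same group fit together. Such an input is easy for bin packing, since each group can be given its own bin. As in~\cite{ACKS,NR}, we enforce constraints by setting one nearly full coordinate against tiny coordinates of the other items. The new point is that each item lies in arbitrarily many groups, while the dimension stays linear in the size of a group.

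One-dimensional \RSiC originates in~\cite{LTC}. Deterministic non-clairvoyant algorithms have competitive ratio at least $\mu$~\cite{KL}, and the optimal deterministic clairvoyant ratio is $\Theta(\sqrt{\log\mu})$~\cite{AV}. In $d$ dimensions, Murhekar et al.~\cite{MAMR} proved a lower bound of $(\mu+1)d$ for \AF algorithms. Li et al.~\cite{LMNP} proved the upper bound $3d\mu+1$ for monotone ones, and a lower bound of $\Omega(d/\log^2d)$ for all clairvoyant algorithms. Lee and Tang~\cite{LT} improved the bound for \Greedy to $(\mu+2)d+1$. All of these bounds concern adversarial inputs. Lee and Tang also found that \FF beats \MTF on real traces, and suggested that the uniform distributions of earlier experiments may explain the opposite ranking.

Under Poisson arrivals, asymptotically optimal policies are known when a finite set of job types is fixed and the rate tends to infinity~\cite{Stolyar}. Here the rate and the distribution are chosen together, and the horizon tends to infinity.

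\section{Notation and Preliminaries}\label{sec:prelim}

Let $d$ and $\mu$ be positive integers, and write $[n]=\{1,\dots,n\}$. A job $r$ has a size $s(r)\in[0,1]^d\setminus\{0\}$, an integer arrival time, and a duration in $[\mu]$. It is \emph{alive} from its arrival up to, but not including, its finishing time. Its \emph{weight} is $w(r)=\|s(r)\|_\infty$. Each job is assigned irrevocably to one server. The alive jobs of a server must have total size at most $1$ in every coordinate.

At each integer time, or \emph{step}, departures are processed first and empty servers are released for good. The arriving jobs are then presented one at a time. Let $\ALG(\sigma,t)$ be the number of active servers after step $t$ of input $\sigma$. The cost is $\ALG(\sigma)=\sum_t\ALG(\sigma,t)$, and $\OPT(\sigma)$ is the least cost of an offline assignment.

Four \AF algorithms will be analyzed. Each places a job in the first server, in a certain order, that has room for it. \FF prefers the server opened earliest, and \LF the one opened latest. \MTF prefers the server that received a job most recently. \Greedy prefers the server whose last job finishes latest, with arbitrary ties.

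\begin{definition}
A \emph{source} consists of a rate $\lambda>0$ and a distribution on pairs (size, duration). In the random input $\sigma_T$, each step $0,\dots,T-1$ receives an independent Poisson$(\lambda)$ number of jobs, drawn independently from the distribution. The \emph{i.i.d.\ ratio} of an algorithm, for given $d$ and $\mu$, is
\[
\riid(\ALG)=\sup_{\text{sources}}\ \limsup_{T\to\infty}\frac{\Ex[\ALG(\sigma_T)]}{\Ex[\OPT(\sigma_T)]}.
\]
\end{definition}

The i.i.d.\ ratio is at least $1$ and at most the competitive ratio. In our lower bounds, an \emph{online} algorithm sees only the jobs presented so far. It may be randomized and clairvoyant, and it may know $T$ and the source. The hard sources do not depend on its random bits, so we fix these bits in the proofs. We sometimes specify a source by giving the rate of each kind of job. A one-dimensional source is used in dimension $d$ by making all coordinates equal.

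For $\mu-1\le t<T$, the jobs alive at time $t$ form a Poisson point process whose law does not depend on $t$. Let $\Pi$ have this law. At any other time the alive jobs can be coupled to form a subset of $\Pi$. Put
\[
\nu=\Ex|\Pi|,\qquad
\Lambda=\Ex\sum_{r\in\Pi}w(r),\qquad
\kappa=\Ex\Big\lceil\Big\|\sum_{r\in\Pi}s(r)\Big\|_\infty\Big\rceil .
\]
Thus $\nu$ is $\lambda$ times the mean duration, and $\Lambda$ is $\lambda$ times the mean product of weight and duration.

\begin{proposition}\label{prop:basic}
We have $\Ex[\OPT(\sigma_T)]\ge(T-\mu)\kappa$ and $\kappa\ge\Lambda/d$. On a source with $\kappa<1/2$, every algorithm has limiting ratio at most $2$.
\end{proposition}

\begin{proof}
At any time, the number of active servers is at least the rounded-up load in each coordinate, and the largest load is at least $1/d$ of the total weight. This gives the first two statements. Also $\kappa\ge\Pr[\Pi\ne\emptyset]=1-e^{-\nu}$. So $\kappa<1/2$ implies $\nu<1$ and $\nu\le2(1-e^{-\nu})\le2\kappa$. No algorithm pays more than the total duration of the jobs, whose expectation is $\nu T$.
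\end{proof}

We write
\[
L(\mu)=\frac{\ln\mu}{\ln(e+\ln\mu)},
\]
which is the precise meaning of $\log\mu/\log\log\mu$ in this paper. Constants hidden in the statements of our results are absolute.

We need the following special case of Pippenger's covering theorem.

\begin{theorem}[{Pippenger; see \cite[Theorem 4.7.1]{AS}}]\label{thm:pippenger}
For all $k\ge3$ and $\eta>0$ there are $\zeta>0$ and $D_0$ with the following property. Suppose that a $k$-uniform hypergraph on $n$ vertices has all degrees in $[(1-\zeta)D,(1+\zeta)D]$ for some $D\ge D_0$, and that any two vertices lie in at most one common edge. Then its vertices can be covered by at most $(1+\eta)n/k$ edges.
\end{theorem}

\section{A Lower Bound via Lines in a Grid}\label{sec:lines}

Our jobs will be axis-parallel lines in a $k$-dimensional grid, and a server will be able to hold only lines through a common point. We sample a small constant fraction of the lines. If the grid is large, every sampled line contains many points at which all $k$ lines were sampled, and an offline solution uses these points. An online algorithm commits to a point as soon as it puts two lines together, and a third line through that point is unlikely to come.

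\subsection{Lines as jobs}

Let $k\ge3$ and $q\ge2$, and consider the grid $\{0,\dots,q-1\}^k$. Coordinates of the grid are indexed by $[k]$, cyclically. A \emph{line of direction $j$} is obtained by fixing all coordinates except the $j$-th. There are $N=kq^{k-1}$ lines.

\begin{lemma}\label{lem:encode}
One can give each line a size in $(0,1)^{2k}$ so that a collection of lines, possibly with repetitions, fits in one server if and only if its members have distinct directions and a common point.
\end{lemma}

\begin{proof}
For a point $x$, let $v_j(x)$ be the integer whose base-$q$ digits, most significant first, are
\[
x_{j+1},\,x_{j+2},\,\dots,\,x_{j-1}.
\]
Then $0\le v_j(x)<U$, where $U=q^{k-1}$. Let $v_j^-(\ell)$ and $v_j^+(\ell)$ be the minimum and maximum of $v_j$ on a line $\ell$. If $\ell$ has direction $j$, they coincide, and we write $v_j(\ell)$. Put $\gamma(v)=(2k)^{-v-1}$. Define coordinates $2j-1$ and $2j$ of the size of $\ell$ to be
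\[
\begin{cases}
1-\gamma(v_j(\ell))\quad\text{and}\quad 1-\gamma(U-v_j(\ell)), &\text{if $\ell$ has direction $j$},\\[2pt]
\frac1k\gamma(v_j^+(\ell))\quad\text{and}\quad \frac1k\gamma(U-v_j^-(\ell)), &\text{otherwise}.
\end{cases}
\]

Consider the $k$ lines through a point $x$. Each satisfies $v_j^-(\ell)\le v_j(x)\le v_j^+(\ell)$, and $\gamma$ is decreasing. So their total in coordinate $2j-1$ is at most
\[
1-\gamma(v_j(x))+\tfrac{k-1}{k}\gamma(v_j(x))\le1 .
\]
Coordinate $2j$ is handled in the same way. Hence these lines fit together, as does any subset of them.

Conversely, suppose that $\ell$ of direction $j$ and $\ell'$ of direction $i$ fit together. Then $i\ne j$, as otherwise both exceed $1/2$ in coordinate $2j$. If $v_j^+(\ell')<v_j(\ell)$, then $\frac1k\gamma(v_j^+(\ell'))\ge2\gamma(v_j(\ell))$, and coordinate $2j-1$ overflows. Likewise, coordinate $2j$ overflows if $v_j^-(\ell')>v_j(\ell)$. Therefore
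\[
v_j^-(\ell')\le v_j(\ell)\le v_j^+(\ell').
\]
The two outer numbers have the same leading digits in the positions $j+1,\dots,i-1$, because these coordinates are constant on $\ell'$. The middle number must share those digits. So $\ell$ and $\ell'$ agree in coordinates $j+1,\dots,i-1$. Exchanging the roles of the two lines, they also agree in coordinates $i+1,\dots,j-1$. These two cyclic intervals, which may be empty, cover all coordinates other than $i$ and $j$.

Now take any collection that fits. Its directions are distinct. For each coordinate $m$, all of its lines that fix coordinate $m$ fix it to the same value. These values define a common point.
\end{proof}

\begin{lemma}\label{lem:offline}
Fix $k\ge3$ and $p,\eta>0$. Take an independent Poisson$(p)$ number of copies of each line. For all sufficiently large $q$, the expected number of servers needed to hold all copies is at most $pN\big(\frac{1+\eta}{k}+p\big)$.
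\end{lemma}

\begin{proof}
Call a line \emph{present} if it has a copy. This has probability $\pi=1-e^{-p}\le p$. Form a $k$-uniform hypergraph on the present lines, with one edge for every point all of whose $k$ lines are present. Two vertices lie in at most one edge.

Given that $\ell$ is present, its degree is binomial with parameters $q$ and $\pi^{k-1}$, since no other line contains two points of $\ell$. By the Chernoff bound, the probability that it deviates from $D=q\pi^{k-1}$ by more than $\zeta D$ is exponentially small in $q$. There are only $kq^{k-1}$ lines. So Theorem~\ref{thm:pippenger} applies with probability $1-o(1)$ as $q\to\infty$.

When it applies, assign one copy of each present line to an edge of the cover that contains it. By Lemma~\ref{lem:encode}, each edge needs one server. This contributes at most $(1+\eta)pN/k$ to the expectation. When it does not apply, use one server per present line, which contributes $o(N)$. Finally, give every further copy its own server. This contributes $(p-\pi)N\le p^2N/2$.
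\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lines}
Let $d\ge6$ and $\varepsilon>0$, and let $F$ be any distribution on $[\mu]$. There is a source whose durations have law $F$ and are independent of the sizes, such that every online algorithm satisfies
\[
\Ex[\ALG(\sigma_T)]\ge\Big(\tfrac12\lfloor d/2\rfloor-\varepsilon\Big)\,\Ex[\OPT(\sigma_T)]
\qquad\text{for all }T\ge1 .
\]
Consequently $\riid(\ALG)\ge\frac12\lfloor d/2\rfloor$ for all $d$ and $\mu$.
\end{theorem}

\begin{proof}
The last statement is trivial for $d\le5$. Let $k=\lfloor d/2\rfloor\ge3$, and let $\bar m$ be the mean of $F$. Choose small $p,\eta>0$ and then a large $q$. The source has rate $\lambda=pN$. The size of a job is that of a uniformly random line, padded with a zero if $d$ is odd.

For the offline solution, treat each pair (arrival time, duration) separately. For duration $a$, each line has an independent Poisson$(pF(a))$ number of copies. Applying Lemma~\ref{lem:offline} to each $a$ with $F(a)>0$ gives
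\begin{equation}\label{eq:lines-opt}
\Ex[\OPT(\sigma_T)]\le T\lambda\bar m\Big(\frac{1+\eta}{k}+p\Big).
\end{equation}

For the online algorithm, call a job \emph{lucky} if it is placed in a server that already holds at least two alive jobs. A server never holds three alive unlucky jobs, since the last of them would have been lucky. So the cost is at least half the total duration of the unlucky jobs.

Condition on the number of arrivals in every step. Consider a job of step $t$ that is preceded by $n'$ jobs of the steps $t-\mu+1,\dots,t$. When it arrives, at most $n'/2$ servers hold two or more jobs. By Lemma~\ref{lem:encode}, each of them determines a point and accepts only lines through that point. The line of the new job is uniform, and is independent of the past and of the duration of the job. So the job is lucky with probability at most $kn'/(2N)$, whatever its duration.

The sum of $n'$ over the jobs of one step has expectation at most $(\mu-1)\lambda^2+\lambda^2/2\le\mu\lambda^2$. Hence the lucky jobs of one step have expected total duration at most $\bar m k\mu\lambda^2/(2N)=\lambda\bar m k\mu p/2$. It follows that
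\begin{equation}\label{eq:lines-alg}
\Ex[\ALG(\sigma_T)]\ge\frac{T\lambda\bar m}{2}\Big(1-\frac{k\mu p}{2}\Big).
\end{equation}
The quotient of the bounds \eqref{eq:lines-alg} and \eqref{eq:lines-opt} tends to $k/2$ as $p,\eta\to0$.
\end{proof}

\begin{corollary}\label{cor:vbp}
Suppose that an online algorithm for $d$-dimensional vector bin packing uses at most $\rho\cdot\OPT+c$ bins in expectation whenever the items come in uniformly random order, where $c$ may depend on $d$. Then $\rho\ge\frac12\lfloor d/2\rfloor$. This holds even if the algorithm is told the number of items.
\end{corollary}

\begin{proof}
Assume $d\ge6$, and take $\mu=T=1$ above. The proof of \eqref{eq:lines-alg} conditions on the number of items, so that number may be announced. Given the multiset of items, their order is uniform. Thus $\Ex[\ALG]\le\rho\,\Ex[\OPT]+c$. Now use \eqref{eq:lines-opt} and \eqref{eq:lines-alg}. Let $q\to\infty$, so that $\lambda\to\infty$, and then let $p,\eta\to0$.
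\end{proof}

\subsection{A matching algorithm}

The next result shows that Theorem~\ref{thm:lines} is tight up to a constant factor. We will also use it to bound $\OPT$.

\begin{theorem}\label{thm:reserve}
There is a deterministic non-clairvoyant algorithm that, given the source, has expected cost at most $(6\Lambda+5)(T+\mu)$. Its i.i.d.\ ratio is at most $6d+10$.
\end{theorem}

\begin{proof}
For $i\ge0$, class $i$ consists of the jobs with weight in $(2^{-i-1},2^{-i}]$. Let $\nu_i$ be the expected number of such jobs in $\Pi$, so that $\sum_i\nu_i2^{-i}\le2\Lambda$. Reserve for class $i$ exactly $m_i=\lceil2\nu_i\rceil+i$ places, each of size $2^{-i}$ in all coordinates. The places have total size at most $4\Lambda+\sum_i(i+1)2^{-i}=4\Lambda+4$. Laid out from largest to smallest, they fill servers exactly, so they occupy at most $4\Lambda+5$ servers. Such a server is rented anew whenever it becomes nonempty. A job takes a free place of its class if there is one, and gets a private server otherwise.

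A job of class $i$ gets a private server only if at least $m_i$ other jobs of its class are alive at its arrival time. Seen from any one job, the other jobs form a Poisson process with the original law (the Mecke formula). So, whatever the duration of the job, this has probability at most
\[
\Pr[\mathrm{Poisson}(\nu_i)\ge m_i]\le e^{\nu_i}2^{-m_i}\le2^{-i}.
\]
The jobs of class $i$ have expected total duration $\nu_iT$. Hence the private servers cost at most $2\Lambda T$ in expectation. The reserved servers cost at most $(4\Lambda+5)(T+\mu)$. For the ratio, Proposition~\ref{prop:basic} lets us assume $\kappa\ge1/2$, and then $6\Lambda+5\le(6d+10)\kappa$.
\end{proof}

\section{\AF Algorithms}\label{sec:anyfit}

\subsection{A lower bound for the whole class}

An \AF algorithm cannot keep an unusual burst of jobs away from the ordinary traffic. About once every $\mu$ steps, a burst will force it to spread long jobs over many servers.

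\begin{theorem}\label{thm:anyfit}
Every online \AF algorithm satisfies $\riid(\ALG)=\Omega(d+L(\mu))$. This holds even for sources in which sizes and durations are independent.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lines}, it suffices to prove $\Omega(L(\mu))$ with a one-dimensional source, for large $\mu$. Let $K$ be the largest integer with $2(2K)^{6K}\le\mu$. Then $K=\Theta(L(\mu))$, and we may assume $K\ge6$.

Measure sizes in units of $1/(K\mu)$, so that a server has capacity $K\mu$. The rate is $\lambda=18K\mu$. With probability $\beta=1/(K\mu)$ a job is \emph{large}, and its size is uniform in $\{\mu,2\mu,\dots,K\mu\}$. Otherwise it is \emph{small} and has size $1$. Independently, it is \emph{long}, with duration $\mu$, with probability $1/\mu$, and has duration $1$ otherwise. In the original units the mean weight is at most $2/(K\mu)$, and the mean duration is at most $2$. So $\Lambda\le72$, and Theorem~\ref{thm:reserve} gives
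\begin{equation}\label{eq:af-opt}
\Ex[\OPT(\sigma_T)]\le437(T+\mu).
\end{equation}

Call an active server \emph{roomy} if its free space is at least $\mu$. Let $f<K\mu$ be the largest free space of an active server when a large job arrives, with $f=0$ if there is no such server. The job has the \emph{right size} if its size is $\mu\lfloor f/\mu\rfloor$ when $f\ge\mu$, and $K\mu$ when $f<\mu$. In the first case, an \AF algorithm must put the job in a roomy server, which then stops being roomy. In the second case, the job opens a server and fills it.

Generate the jobs of a step as a prefix, of independent Poisson length, of an infinite i.i.d.\ sequence. Run the algorithm on this whole sequence for the sake of analysis. Cut the sequence into \emph{rounds}, each consisting of some small jobs followed by one large job. A round is \emph{good} if
\begin{itemize}
\item it has at least $2\mu$ and fewer than $3\mu$ small jobs,
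\item one of its small jobs in positions $\mu+1,\dots,2\mu$ is long, and
\item its large job has the right size.
\end{itemize}
Given everything before it, a round is good with probability at least
\[
\mu\beta(1-\beta)^{3\mu}\cdot\frac12\cdot\frac1K
\ \ge\ \frac1K\Big(1-\frac3K\Big)\frac1{2K}\ \ge\ \frac1{4K^2}.
\]
A step is a \emph{burst} if its first $3K$ rounds are good and at least $9K\mu=\lambda/2$ jobs arrive. In that case all of these rounds do take place. By Chebyshev's inequality, the condition on the number of jobs holds with probability at least $1/2$. So, given the past, a step is a burst with probability at least $\frac12(2K)^{-6K}\ge1/\mu$.

Call a step \emph{light} if fewer than $K$ servers are active after its departures.

\begin{claim}\label{claim:burst}
In a light step that is a burst, at least $K$ different servers receive a long job.
\end{claim}

\begin{proof}
Call a round \emph{clean} if one of its small jobs opens a server. At that moment all other servers are full. If the round is good, the new server receives all remaining small jobs of the round and stays roomy. It then receives the large job. So a good clean round ends with total free space less than $\mu$. If the next round is good, one of its first $\mu$ small jobs opens a server. That round is therefore clean too, and its new server receives a long job. It now suffices to find a clean round among the first $2K$.

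Define a potential $\Phi$ by counting $2\mu$ for each roomy server, and the free space for each other active server. Initially $\Phi<2K\mu$. Consider a good round that is not clean. No job in it increases $\Phi$, since the only server it can open is full at once. If some server stops being roomy, $\Phi$ drops by more than $\mu$. Otherwise there was no roomy server when the large job arrived, and hence none during the round. Then each of the at least $2\mu$ small jobs lowers $\Phi$ by $1$. As $\Phi\ge0$, the first $2K$ rounds cannot all fail to be clean.
\end{proof}

Split the steps $0,\dots,T-1$ into epochs of $2\mu$ steps, ignoring an incomplete last one. Consider the first $\mu$ steps of an epoch. The probability that at least $\mu/2$ of them are light, and that none of the first $\lceil\mu/2\rceil$ light ones is a burst, is at most $(1-1/\mu)^{\mu/2}<2/3$. Outside this event, either at least $\mu/2$ of these steps are not light, or Claim~\ref{claim:burst} gives $K$ servers that stay active for $\mu$ steps of the epoch. In both cases the epoch costs at least $K\mu/2$. Therefore
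\[
\Ex[\ALG(\sigma_T)]\ge\Big\lfloor\frac T{2\mu}\Big\rfloor\frac{K\mu}{6},
\]
and \eqref{eq:af-opt} gives $\riid(\ALG)=\Omega(K)$.
\end{proof}

\subsection{\Greedy and \FF}

We need two lemmas for the matching upper bound. Let $W(t)$ be the total weight of the jobs alive at time $t$. The first lemma bounds the number of servers by the recent peak of $W$. For \FF this is in the spirit of the classical analysis of dynamic bin packing~\cite{CGJ}. For \Greedy we use the ``triggering items'' of Lee and Tang~\cite{LT}.

\begin{lemma}\label{lem:peak}
If $\ALG$ is \Greedy or \FF, then for every input $\sigma$ and every step $t$,
\[
\ALG(\sigma,t)\le1+4\max_{t-\mu<u\le t}W(u),
\]
where $u$ ranges over integers.
\end{lemma}

\begin{proof}
At most $2W(t)$ servers hold a job of weight more than $1/2$ at time $t$. Let $\mathcal A$ be the set of the other active servers, and assume it is nonempty. We find a job $r$, alive at time $t$ in a server of $\mathcal A$, that was rejected by all other servers of $\mathcal A$.

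For \FF, take any alive job in the server of $\mathcal A$ that was opened last. For \Greedy, consider in each server of $\mathcal A$ the first job it received with finishing time greater than $t$. These jobs are alive at time $t$. Let $r$ be the one presented last. Just before $r$ was placed, the other servers of $\mathcal A$ had finishing time greater than $t$. The server of $r$ either had finishing time at most $t$ or did not exist. So all the others were tried first.

Since $w(r)\le1/2$, each rejecting server held weight more than $1/2$ when $r$ arrived, at some step $u\in(t-\mu,t]$. Hence $|\mathcal A|\le1+2W(u)$.
\end{proof}

The second lemma shows that the upper tail of $W$ does not scale with $d$. This is why the final bound is a sum and not a product. The proof splits the jobs by their largest coordinate, as in the direct-sum theorem of~\cite{LMNP}.

\begin{lemma}\label{lem:tail}
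The total weight of $\Pi$ is stochastically dominated by $(2\kappa+1)(d+Z)$, where $Z$ is Poisson with mean $2$.
\end{lemma}

\begin{proof}
Put a job in group $j$ if $j$ is the first coordinate in which its size is largest. Let $X_j$ be the weight of group $j$ in $\Pi$. The $X_j$ are independent, and $\Ex[\max_jX_j]\le\kappa$. Let $\tau=2\kappa$, and write $\Pr[X_j\le\tau]=e^{-h_j}$. By Markov's inequality $\prod_je^{-h_j}\ge1/2$, so $\sum_jh_j\le1$.

Give each job of $\Pi$ an independent uniform mark in $[0,1]$. Add independent copies of $\Pi$ with marks in $[1,2],[2,3]$, and so on. Scan group $j$ by increasing mark, and close a block each time the weight collected since the last closing exceeds $\tau$. A block has weight at most $\tau+1$. If $Y_j$ blocks are closed by mark $1$, then
\[
X_j\le(\tau+1)(Y_j+1).
\]

By the strong Markov property, the gaps between closing marks are independent copies of the first closing mark $\xi_j\in(0,\infty]$. Let $0<x\le1$. The interval $[0,1]$ contains $\lfloor1/x\rfloor\ge1/(2x)$ disjoint intervals of length $x$. If $X_j\le\tau$, then each of them carries weight at most $\tau$ from group $j$. Hence $e^{-h_j}\le\Pr[\xi_j>x]^{1/(2x)}$, that is,
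\[
\Pr[\xi_j>x]\ge e^{-2h_jx}\qquad(0<x\le1).
\]
So each gap can be coupled with an exponential variable of rate $2h_j$ that is no larger than the gap whenever the gap is at most $1$. It follows that $Y_j$ is dominated by a Poisson variable of mean $2h_j$. The groups are independent, so $\sum_jY_j$ is dominated by $Z$.
\end{proof}

\begin{theorem}\label{thm:greedy}
If $\ALG$ is \Greedy or \FF, then $\riid(\ALG)\le16d+48L(\mu)+66$. Consequently $\riid(\ALG)=\Theta(d+L(\mu))$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basic} we may assume $\kappa\ge1/2$. Let $V(u)=W(u)/(2\kappa+1)-d$ and $\theta=\ln(e+\ln\mu)\ge1$. Lemma~\ref{lem:tail} gives $\Ex[e^{\theta V(u)}]\le\exp(2(e^\theta-1))$ for every $u$. By Jensen's inequality,
\[
\Ex\Big[\max_{t-\mu<u\le t}V(u)\Big]
\le\frac1\theta\ln\sum_{t-\mu<u\le t}\Ex[e^{\theta V(u)}]
\le\frac{3\ln\mu+2(e-1)}{\theta}\le3L(\mu)+4 .
\]
Lemma~\ref{lem:peak} now gives
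\[
\Ex[\ALG(\sigma_T,t)]\le1+4(2\kappa+1)(d+3L(\mu)+4)\le\kappa\,(16d+48L(\mu)+66).
\]
Sum over the at most $T+\mu$ steps in which a job can be alive, and apply Proposition~\ref{prop:basic}. The lower bound is Theorem~\ref{thm:anyfit}.
\end{proof}

\section{\LF and \MTF}\label{sec:mtf}

\LF and \MTF put a newly opened server first in their order. A server opened for a large short job can therefore pick up a tiny long job at once. We arrange that this tiny job also makes the server useless for almost all later large jobs.

\subsection{Several dimensions}

\begin{theorem}\label{thm:locks}
For all $\mu$,
\[
\riid(\LF)\ge\frac{\mu}{32}\Big\lfloor\frac d2\Big\rfloor\quad\text{if }d\ge2,
\qquad
\riid(\MTF)\ge\frac{\mu}{32}\Big\lfloor\frac{d-1}2\Big\rfloor\quad\text{if }d\ge3.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor d/2\rfloor$ for \LF and $k=\lfloor(d-1)/2\rfloor$ for \MTF. We choose integers $R,G,Q,B$ in this order, each sufficiently large in terms of $k$, $\mu$ and the earlier ones. Put $\delta=1/(2BG\mu)$. The source has the following jobs. Unspecified coordinates are zero, and every key and lock has a uniformly random \emph{code} $y\in[G]$.
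\begin{itemize}
\item \emph{Keys} have rate $B$ and duration $\mu$. For every $j\in[k]$, a key has size $y\delta$ in coordinate $2j-1$ and $(G+1-y)\delta$ in coordinate $2j$.
\item For each $j\in[k]$, \emph{locks of type $j$} have rate $R$ and duration $1$. Such a lock has size $1-y\delta$ in coordinate $2j-1$ and $1-(G+1-y)\delta$ in coordinate $2j$.
\item For \MTF only, \emph{fillers} have rate $8kQ$, duration $1$, and size $1/Q$ in coordinate $2k+1$.
\end{itemize}
Any $2B\mu$ keys fit together. A set of locks fits together exactly when their types are distinct. A lock and a key fit together exactly when their codes are equal, and a lock never fits with two keys.

An offline solution can treat each step separately, with different servers for locks, fillers and keys. The maximum of $k$ Poisson$(R)$ variables has mean at most $R+\sqrt{kR}$. So for large $R$,
\begin{equation}\label{eq:locks-opt}
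\Ex[\OPT(\sigma_T)]\le T\big(R+\sqrt{kR}+(8k+1)+(\mu+1)\big)\le2RT.
\end{equation}

Call a key \emph{stranded} if it is placed in a server that holds a lock. Such a server has no other key at that moment. So no server ever holds two alive stranded keys, and the cost of the algorithm is at least $\mu$ times the number of stranded keys.

Call a step \emph{light} if fewer than $kR\mu$ servers are active after its departures. The \emph{run} of a lock consists of the jobs after it, up to the next lock or the end of the step. Step $t$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(a)] At least $kR/2$ locks arrive.
\item[(b)] Their codes are distinct. If the step is light, they also differ from the code of every key that is alone in its server after the departures.
\item[(c)] At most $2B\mu$ keys arrive in the steps $t-\mu+1,\dots,t$.
\item[(d)] The step begins with two keys, and every lock or filler is immediately followed by two keys.
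\item[(e)] The run of every lock contains a key with the code of that lock. For \MTF, it contains such a key immediately after a filler.
\item[(f)] For \MTF, every run contains at most $Q/k$ fillers, and so does the part of the step before the first lock. At least $Q$ fillers arrive, and at most $R/4$ locks precede the $Q$-th filler.
\end{enumerate}

\begin{claim}\label{claim:regular}
The parameters can be chosen so that every step is regular with probability at least $1/2$.
\end{claim}

\begin{proof}
Generate the order within the step by independent uniform marks in $[0,1]$. The marks of keys, locks and fillers are then independent Poisson processes. Each of the following choices is made so that its failure probability is at most $1/10$.

For large $R$, the number of locks lies in $[kR/2,2kR]$, at most $R/4$ of them have mark below $1/(6k)$, and their marks cut $[0,1]$ into intervals shorter than $1/(16k^2)$. Given this, (b) fails with probability at most $2kR(2kR+kR\mu)/G$, because the new codes are independent of the past. This is small for large $G$.

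Fix $h$ with $2kR(1-1/G)^h\le1/10$. As $Q\to\infty$, the law of large numbers shows that, with probability tending to $1$, each of the intervals contains between $h$ and $Q/k$ fillers, and at least $Q$ fillers have mark below $1/(6k)$. This gives (f). As $B\to\infty$, conditions (c) and (d) hold with probability tending to $1$, and so does (e) for \LF.

Finally, for \MTF, every run now contains at least $h$ keys that immediately follow a filler. Their codes are independent and uniform. So (e) fails with probability at most $2kR(1-1/G)^h\le1/10$.
\end{proof}

\begin{claim}\label{claim:strand}
In a light regular step, at least $kR/4$ keys are stranded.
\end{claim}

\begin{proof}
After the departures only keys are alive. By (c), a server without a lock has room for any key throughout the step. So the first two keys go to the same server $H$, which is then first in the order. For the rest of the step, $H$ accepts no lock and has room for every key. Hence no further key opens a server. By (b), no lock enters a server that was active at the start of the step.

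Consider \LF. We show by induction that every lock opens a server, and that this server receives a key during the run of the lock. The servers opened by earlier locks of the step hold keys with other codes, so the lock does open a server. This server is first in the order throughout the run, and receives a key by (e). By (a), at least $kR/2$ keys are stranded.

Consider \MTF. The following invariant holds whenever a lock or filler arrives: $H$ is first in the order, and the server $S$ of the latest lock of the step, if there is one, is second. We check that it is preserved.
\begin{itemize}
\item A lock goes to a server other than $H$, which becomes the new $S$. The order then begins $S,H$.
\item Each of the first $Q$ fillers goes to $H$ and leaves the order unchanged.
\item A later filler does not fit in $H$. By (f), it comes after some lock. The server $S$ holds at most $k$ locks and has received fillers only during their runs. So by (f) the filler fits in $S$, and the order then begins $S,H$.
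\item When the order begins $S,H$, the server $S$ accepts at most one of the two keys given by (d). So one of them goes to $H$, and the order begins $H,S$. Further keys go to $H$.
\end{itemize}
In particular, no filler opens a server.

Call a lock \emph{early} if it precedes the $Q$-th filler, and \emph{late} otherwise. Suppose a late lock opens a server $S$. By (e), a filler in its run moves $S$ to the front just before a key with the right code arrives. So $S$ holds a stranded key by the end of the run, and by (b) it accepts no other lock in this step. Therefore every lock either is late and opens a server, or lies in a server opened by an early lock. By (f), there are at most $kR/4$ locks of the second kind. By (a), there are at least $kR/4$ of the first kind.
\end{proof}

In a step $t$ that is not light, $\ALG(\sigma_T,t)\ge kR\mu$. Adding our two ways of bounding the cost, and using Claim~\ref{claim:strand}, we get
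\[
2\ALG(\sigma_T)\ \ge\ \sum_t\ALG(\sigma_T,t)+\mu\cdot\#\{\text{stranded keys}\}
\ \ge\ \frac{kR\mu}4\cdot\#\{\text{regular steps}\}.
\]
By Claim~\ref{claim:regular}, $\Ex[\ALG(\sigma_T)]\ge kR\mu T/16$. Together with \eqref{eq:locks-opt}, this gives the ratio $k\mu/32$.
\end{proof}

\subsection{One dimension}

For \MTF, two kinds of jobs and a constant arrival rate already force a ratio linear in $\mu$.

\begin{theorem}\label{thm:mtf1}
For every $d\ge1$, we have $\riid(\MTF)=\Omega(\mu)$.
\end{theorem}

\begin{proof}
Assume $\mu\ge2$. \emph{Small} jobs have size $1/(2\mu)$ and duration $\mu$. \emph{Large} jobs have size $1-1/(2\mu)$ and duration $1$. Both kinds have rate $1$. A large job fits with one small job but not with two. Since $\Lambda\le2$, Theorem~\ref{thm:reserve} gives $\Ex[\OPT(\sigma_T)]\le17(T+\mu)$.

Call a step $t\le T-2$ \emph{successful} if
\begin{enumerate}
\item[(i)] no small job arrives at step $t+1-\mu$;
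\item[(ii)] step $t$ begins with a large job, which goes to some server $S$; nothing else arrives if $S$ already holds a small job, and otherwise exactly one more job arrives, a small one;
\item[(iii)] step $t+1$ consists of exactly two small jobs.
\end{enumerate}
These conditions concern three different steps, and the case that applies in (ii) is determined before step $t$. So the probability of success is at least $e^{-1}\cdot\frac12e^{-2}\cdot\frac12e^{-2}=e^{-5}/4$.

After a successful step $t$, the server $S$ is first in the order and holds exactly one small job. By (i), that job does not depart at time $t+1$. So $S$ receives both jobs of step $t+1$. It is then active, and accepts no large job, in the steps $t+1,\dots,t+\mu$. Charge these $\mu$ units of cost to step $t$. A later successful step $t'$ can use the same server only if $t'>t+\mu$, so no unit is charged twice. Hence $\Ex[\MTF(\sigma_T)]\ge e^{-5}\mu(T-1)/4$.
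\end{proof}

Both algorithms are monotone, so their competitive ratio is at most $3d\mu+1$~\cite[Theorem 4.2]{LMNP}. Theorems~\ref{thm:locks} and~\ref{thm:mtf1} therefore give the following.

\begin{corollary}\label{cor:mtf}
We have $\riid(\MTF)=\Theta(d\mu)$ for all $d\ge1$, and $\riid(\LF)=\Theta(d\mu)$ for all $d\ge2$.
\end{corollary}

This separation cannot appear with the durations used in the experiments of~\cite{LMNP}. The proof of Theorem 4.2 there shows that a monotone algorithm pays at most $3\mu\sum_rw(r)$ plus the length of time during which some job is alive. If durations are uniform on $[\mu]$ and independent of the sizes, the first term has expectation at most $6\Lambda T$. By Proposition~\ref{prop:basic}, the limiting ratio on such a source is at most $6d+1$. By Theorem~\ref{thm:lines}, the worst ratio over these sources is $\Theta(d)$ for every monotone algorithm.

\section{Conclusion and open problems}\label{sec:conclusion}

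We examined the bound $\Theta(d\mu)$ for monotone \AF algorithms on i.i.d.\ jobs with Poisson arrivals at integer times. The linear dependence on $d$ persists for every online algorithm. The dependence on $\mu$ disappears for a suitable algorithm that knows the source. It becomes an additive $\Theta(\log\mu/\log\log\mu)$ for \Greedy and \FF, which is the best possible for online \AF algorithms. It remains a factor $\mu$ for \MTF, and for \LF when $d\ge2$.

Several questions remain.
\begin{itemize}
\item What is the leading constant in the optimal i.i.d.\ ratio $\Theta(d)$? Our bounds place it between $1/4$ and $6$.
\item The sizes in Lemma~\ref{lem:encode} need very high precision. What is the optimal ratio if all coordinates are multiples of $1/E$, for a given $E$?
\item What is the i.i.d.\ ratio of \LF when $d=1$?
\item Does Corollary~\ref{cor:mtf} still hold if sizes and durations must be independent?
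\end{itemize}

\end{document}
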